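\documentclass[]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\GM}{\mathsf{GM}}
\newcommand{\eps}{\varepsilon}

\title{Wrapped Gaussian Mixtures on Closed Manifolds: Generic Identifiability, Sharp Rates for the Wasserstein-type Distance, and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Populations on a Riemannian manifold can be modeled by Gaussian mixtures on the tangent bundle and compared by a Wasserstein-type distance. The data, however, only reveal the image of a mixture under the exponential map. This paper asks whether that image determines the mixture. It need not: we construct real-analytic metrics on $SO(3)$, arbitrarily close to the bi-invariant one, for which two different two-component mixtures produce the same population. Such failures are exceptional. On every closed manifold of dimension at least two, for a generic metric and for almost every metric in each conformal class, all finite mixtures with arbitrary basepoints and positive definite covariances are identifiable. For the same metrics, finitely many moments of the population determine a $K$-component mixture with the sharp H\"older exponent $1/(2K-1)$, with no separation assumption. The minimax rate for estimating the mixture, or the distance between two mixtures, is $n^{-1/(4K-2)}$. For $K\ge2$ this is strictly faster than is possible on a flat torus.
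\end{abstract}

\section{Introduction}

A standard way to put a Gaussian model on a Riemannian manifold $\cM$ is to draw a centered Gaussian vector in a tangent space and apply the exponential map. The result is called a \emph{wrapped Gaussian}, and mixtures of these describe heterogeneous populations of directions, rotations or shapes. Wilson, Needham, Park, Kundu and Srivastava~\cite{wilson} compare such populations before the wrapping takes place. They regard a mixture as a measure on the tangent bundle $T\cM$, prove that this measure determines its components, and extend to it the Wasserstein-type distance $MW_2$ of Delon and Desolneux~\cite{delon}.

Observations are points of $\cM$, though, and they do not record the tangent vector that produced them. Whether $MW_2$ is a distance between \emph{populations}, and whether it can be learned from samples, depends on three further issues.

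\begin{enumerate}
\item {\bf Identifiability on the Base Manifold}: Different mixtures must have different wrapped laws. This is classical on $\R^d$~\cite{yakowitz} and known on the circle~\cite{holzmann}. The usual arguments rely on tails or on Fourier analysis, and a general closed manifold offers neither. A wrapped density is a sum over all geodesics joining two points, and it blows up along caustics. Failures of identifiability were found in~\cite{surrel} for Gaussians that are not centered in their tangent spaces, but centering removes that redundancy.

\item {\bf Stability}: Nearby populations should come from mixtures that are close in $MW_2$, even when components collide or weights vanish. Heinrich and Kahn~\cite{heinrich} obtained the optimal exponent for one-parameter families whose parameter derivatives are linearly independent. Euclidean Gaussians with unknown mean and covariance violate this hypothesis because of the heat equation~\cite{ho}. Wrapped Gaussians violate it on every manifold, since the centered Gaussians in one tangent space already satisfy linear differential relations in dimension two or more.

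\item {\bf Estimation}: One wants to know how many samples are needed to compare two populations. Recent work~\cite{chen} gives nearly parametric Hellinger rates for a related mixture model on homogeneous spaces. Those rates concern the density, whereas $MW_2$ is computed from the components. The difference can be large: on the real line, the components of a mixture of two Gaussians cannot be estimated uniformly at a rate faster than $n^{-1/12}$~\cite{hardt}.
\end{enumerate}

We know of no earlier answer to these questions on manifolds without symmetry. This paper makes three contributions.

\begin{enumerate}
\item It proves that on any closed manifold of dimension at least two, for generic metrics and for almost all metrics, every finite wrapped Gaussian mixture is identifiable (Theorem~\ref{thm:generic}). The main device is a small change of the metric around a basepoint. To leading order it deflects the geodesics that start there and leaves all others unaffected.

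\item For the same metrics, it bounds $MW_2$ by the power $1/(2K-1)$ of a finite moment discrepancy on $\cM$, and shows that the minimax rate is exactly $n^{-1/(4K-2)}$ (Theorems~\ref{thm:stability} and~\ref{thm:minimax}). Two components, for example, are estimated at the rate $n^{-1/6}$. Generic curvature thus makes the rate better than in flat space.

\item It shows that some restriction on the metric is necessary. Identifiability fails for two isotropic components on $SO(3)$ with a nearly round real-analytic metric (Theorem~\ref{thm:counter}). This manifold is parallelizable, so the example lies within the framework of~\cite{wilson}.
\end{enumerate}

Section~\ref{sec:background} fixes the model and the notation. Section~\ref{sec:main} proves the results for generic metrics, Section~\ref{sec:exceptional} treats exceptional metrics, and Section~\ref{sec:conclusion} discusses the scope of the results.

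\section{Background on Wrapped Gaussian Mixtures}\label{sec:background}

Throughout, $\cM$ is a closed connected smooth manifold of dimension $d\ge2$. Metrics are smooth, and the space of metrics carries the $C^\infty$ topology.

\subsection{Mixtures on the Tangent Bundle}

Let $\Theta$ be the manifold of pairs $\theta=(m,\Sigma)$, where $m\in\cM$ and $\Sigma$ is a positive definite element of $\mathrm{Sym}^2(T_m\cM)$. Write $N(m,\Sigma)$ for the centered Gaussian measure on $T_m\cM$ with covariance $\Sigma$, viewed as a measure on $T\cM$. These objects do not depend on a metric.

\begin{definition}
A \emph{Gaussian mixture} is a finite convex combination $\mu=\sum_k w_kN(m_k,\Sigma_k)$. Its \emph{mixing measure} is $\mu^*=\sum_kw_k\delta_{(m_k,\Sigma_k)}$, and its \emph{wrapped law} for a metric $g$ is $\mu^g=(\exp^g)_\#\mu$. For $\Theta_0\subset\Theta$, we denote by $\GM_K(\Theta_0)$ the set of mixtures with at most $K$ components, all in $\Theta_0$.
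\end{definition}

The measure $\mu$ determines $\mu^*$ \cite[Proposition 6]{wilson}. Fix any Riemannian distance on $\Theta$, let $W_p^\Theta$ be the associated Wasserstein distance, and put
\[
MW_p(\mu,\nu)=W_p^\Theta(\mu^*,\nu^*).
\]
Any two Riemannian distances are equivalent on compact subsets of $\Theta$, so the choice affects only constants. If $\cM$ is parallelizable, a trivialization identifies $\Theta$ with $\cM\times\mathsf{Sym}_d^+$. The product of geodesic distance with the Wasserstein distance between centered Gaussians is Riemannian~\cite{takatsu}, and for this choice $MW_2$ is the distance of \cite[Theorem 2]{wilson}.

\subsection{Perturbations of the Metric}

\paragraph{Random Metrics} Let $g_0$ be any metric, and let $f_1,f_2,\ldots$ be an orthonormal basis of its Laplace eigenfunctions, ordered by eigenvalue. Their span is dense in $C^\infty(\cM)$. A \emph{random conformal perturbation} of $g_0$ is a metric
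\begin{equation}\label{eq:random}
e^{2u}g_0,\qquad u=\sum_j c_jZ_jf_j,
\end{equation}
where the $Z_j$ are independent standard normal variables and the $c_j>0$ decay faster than every power of $j$. The series converges in $C^\infty(\cM)$ almost surely.

\paragraph{Growth Along Geodesics} Let $\cT$ be the space of smooth functions $h(x,v)$ on $T\cM$ each of whose derivatives, in coordinates induced by a chart, is $O(e^{C|v|})$ for some $C$, locally uniformly in $x$. Let $\Phi_s$ be the geodesic flow and $\pi:T\cM\to\cM$ the projection.

\begin{lemma}\label{lem:growth}
For $f\in C^\infty(\cM)$, the functions $f\circ\pi\circ\Phi_s$ belong to $\cT$, uniformly in $s\in[0,1]$. So do their derivatives with respect to $s$ and to finitely many smooth parameters in the metric. Each of the bounds is locally uniform in $g$.
\end{lemma}

\begin{proof}
For an integer $N\ge|v|+1$ we have $\pi\Phi_s(x,v)=\pi(\Phi_s)^N(x,v/N)$. The iterates stay in a fixed compact set. By the chain rule and induction on $k$, the derivatives of order $k$ of the $N$-fold composition are bounded by $C_k^N$.
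\end{proof}

Gaussian tails dominate these bounds. This justifies all differentiations under the integral sign below.

\section{Recovering Gaussian Mixtures from Their Wrapped Laws}\label{sec:main}

When components collide, differences of mixtures behave like derivatives of Gaussians. We first describe the derivatives that wrapping annihilates for every metric. We then show that for almost every metric it annihilates no others, and deduce the quantitative results from this.

\subsection{Preliminaries on Derivatives of Gaussians}

\paragraph{Polynomial Notation} In a chart, write $\theta=(m,Q)$, where $Q(v)=v^T\Sigma^{-1}v$. Let $\cR=\R[\xi,v]$ be the polynomials in $\xi,v\in\R^d$. For $P\in\cR$ and $h\in\cT$, define
\[
D_{\theta,P}(h)=\int_{\R^d}\big(P(\partial_x,v)h\big)(m,v)\,e^{-Q(v)/2}\,dv.
\]
The map $P\mapsto D_{\theta,P}$ is injective. Its image $\cD_\theta$ does not depend on the chart, as one sees by the chain rule and integration by parts in $v$. Differentiating in $\theta$ in the direction $(b,A)$ multiplies $P$ by
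\begin{equation}\label{eq:z}
z=b\cdot\xi-\tfrac12A(v).
\end{equation}
Give each $\xi_i$ \emph{weight} $2$ and each $v_i$ weight $1$, so that $z$ has weight $2$. A subscript ${\le}L$ refers to weights at most $L$. Let $\cN\subset\cR$ be the span of the monomials that are not divisible by $\xi_1v_1$.

\paragraph{The Universal Relations} Advancing $(x,v)$ along its geodesic moves $\exp_x(v)$ in the same way as rescaling $v$. Hence $Y(f\circ\exp)=0$ for all $f$, where
\[
Y=v\cdot\partial_x-\Gamma_x(v,v)\cdot\partial_v-v\cdot\partial_v
\]
is the geodesic spray minus the radial vector field, and $\Gamma$ denotes the Christoffel symbols. Thus wrapping annihilates every functional of the form $D\circ Y$.

\begin{lemma}\label{lem:normal}
We have $D_{\theta,P}\circ Y=D_{\theta,Y_\theta P}$ for a linear operator $Y_\theta$ on $\cR$ that depends smoothly on $\theta$. If $P$ is homogeneous of weight $w$, then
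\begin{equation}\label{eq:Y}
Y_\theta P-\big(\xi\cdot v-\Gamma_m(v,v)\cdot\Sigma^{-1}v\big)P\in\cR_{\le w+2}.
\end{equation}
Moreover, for every $L$,
\[
\cR_{\le L}=\cN_{\le L}\oplus(\xi\cdot v)\cR_{\le L-3}=\cN_{\le L}\oplus Y_\theta\cR_{\le L-3}.
\]
\end{lemma}

\begin{proof}
Apply the Leibniz rule and integrate by parts in $v$. The first term of $Y$ gives $(\xi\cdot v)P$. The second gives the cubic term in \eqref{eq:Y} when no $x$-derivative falls on $\Gamma$ and $\partial_v$ falls on the Gaussian. All other terms have weight at most $w+2$.

Both $\xi\cdot v$ and the multiplier in \eqref{eq:Y} are homogeneous of weight $3$. In a lexicographic order with $\xi_1$ first, both have leading monomial $\xi_1v_1$. Division with remainder shows that the multiples of either one complement $\cN$ in each weight. This gives the first decomposition, and the second follows by induction on the top weight.
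\end{proof}

\begin{definition}\label{def:separating}
A metric $g$ is \emph{separating} if the following holds. Whenever $\theta_1,\ldots,\theta_J$ are distinct, $D_j\in\cD_{\theta_j}$, and $\sum_jD_j(f\circ\exp^g)=0$ for all $f\in C^\infty(\cM)$, each $D_j$ lies in $\cD_{\theta_j}\circ Y$.
\end{definition}

By Lemma~\ref{lem:normal}, this is equivalent, for any choice of charts, to the following condition: if $P_j\in\cN$ are not all zero, then $\sum_jD_{\theta_j,P_j}(f\circ\exp^g)\ne0$ for some $f$. The next fact uses the assumption $d\ge2$.

\begin{lemma}\label{lem:quadric}
Given finitely many polynomials that are not divisible by $\xi\cdot v$, there is a real point with $\xi\cdot v=0$ at which none of them vanishes.
\end{lemma}

\begin{proof}
The quadratic form $\xi\cdot v$ has rank $2d\ge4$, so it is irreducible and does not divide the product. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set \cite[Theorem 4.5.1]{bcr}.
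\end{proof}

\subsection{Identifiability for Generic Metrics}

The following proposition holds for every metric. It says that a linear relation between wrapped Gaussians imposes infinitely many independent conditions on the conformal factor.

\begin{proposition}\label{prop:rank}
Let $D=\sum_jD_{\theta_j,P_j}$, written in a common chart, where the $\theta_j$ are distinct and the $P_j\in\cN$ are not all zero. For any metric $g$, the bilinear form
\[
B(u,f)=\frac{d}{d\tau}\Big|_{\tau=0}D\big(f\circ\exp^{e^{2\tau u}g}\big),\qquad u,f\in C^\infty(\cM),
\]
has infinite rank.
\end{proposition}

\begin{proof}
Suppose that the functionals $B(u,\cdot)$ span a finite-dimensional space $E$. Such a space is closed under pointwise limits. We will produce infinitely many independent elements of $E$.

\smallskip\noindent\emph{Step 1: the leading symbol.} Let $r$ be the largest degree in $\xi$ among the $P_j$, and let $m$ be a basepoint at which it is attained. The terms of $D$ at $m$ with $r$ derivatives have the form $\sum_{|\alpha|=r}\int F_\alpha(v)\,\partial_x^\alpha h(m,v)\,dv$. Put
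\[
\sigma(\xi,v)=\sum_{|\alpha|=r}F_\alpha(v)\xi^\alpha=\sum_{j:\,m_j=m}P_j^{(r)}(\xi,v)e^{-Q_j(v)/2},
\]
where $P_j^{(r)}\in\cN$ is the part of $P_j$ of degree $r$ in $\xi$. By Lemma~\ref{lem:quadric}, there are nonzero $\xi,v$ with $\xi\cdot v=0$ such that the numbers $Q_j(v)$ in this sum are distinct and some $P_j^{(r)}(\xi,v)$ is nonzero. Then $t\mapsto\sigma(\xi,tv)$ is not identically zero.

Under a change of chart, $\sigma$ transforms as a function of a covector and a vector, up to a constant factor. So from now on we use normal coordinates $x=(x',x_d)$ at $m$, with the vector just chosen on the last axis. Write vectors with $v_d\neq0$ as $v=t(p,1)$, where $p\in\R^{d-1}$, and let $\gamma_p(t)=\exp_m(t(p,1))$. Let $\Omega$ be the set of $p$ for which there is a nonzero $\zeta\in\R^{d-1}$ such that
\begin{equation}\label{eq:w}
w(t):=|t|^{d-1}\sigma\big(\xi,t(p,1)\big)\not\equiv0,\qquad\text{where }\xi=(\zeta,-\zeta\cdot p).
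\end{equation}
This set is open and contains $0$.

\smallskip\noindent\emph{Step 2: a perturbation concentrated at $m$.} Choose $\kappa\in C_c^\infty(\R\setminus\{0\})$ with
\[
\int_0^\infty s^{-r-1}\kappa(s)\,ds=1,\qquad\int_{-\infty}^0s^{-r-1}\kappa(s)\,ds=-1.
\]
For $a\in C_c^\infty(\R^{d-1})$, define
\[
u(x)=\kappa(x_d)\,a(x'/x_d),\qquad T(v)=\int_0^\infty\nabla^{r+1}u(sv)\,ds,
\]
where $\nabla^{r+1}$ is the tensor of coordinate derivatives. The function $u$ has compact support and vanishes near $\{x_d=0\}$. Hence $T(v)=0$ when $v_d=0$, and the contraction of $T(v)$ with $v$ always vanishes, being the integral of a derivative. Computing the $x'$-derivatives directly, we find for $v=t(p,1)$ that
\begin{equation}\label{eq:T}
T(v)(y_0,\ldots,y_r)=t^{-1}\,\nabla^{r+1}a(p)(\Pi y_0,\ldots,\Pi y_r),\qquad\Pi y=y'-y_d\,p.
\end{equation}
In particular $T(-v)=-T(v)$. Thus $\nabla^{r+1}u$ integrates to zero over every full line through the origin.

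Let $u_\eps(x)=\eps^ru(x/\eps)$, viewed as a function on $\cM$. We claim that, as $\eps\to0$,
\begin{equation}\label{eq:ell}
B(u_\eps,f)\to\ell_a(f):=\int|v|^2\sum_{|\alpha|=r}\sum_{i=1}^dF_\alpha(v)\,T_{\alpha+e_i}(v)\,\partial_i(f\circ\exp_m)(v)\,dv.
\end{equation}
The geodesic spray of $e^{2\tau u_\eps}g$ is that of $g$ plus $\tau X_\eps$, where
\[
X_\eps=\big(|v|^2\operatorname{grad}u_\eps-2\,du_\eps(v)\,v\big)\cdot\partial_v.
\]
By Duhamel's formula, $B(u_\eps,f)$ is obtained by applying $D$ to
\[
(x,v)\mapsto\int_0^1\big(X_\eps(f\circ\pi\circ\Phi_{1-s})\big)\big(\Phi_s(x,v)\big)\,ds.
\]
This takes at most $r$ derivatives in $x$, so at most $r+1$ derivatives fall on $u_\eps$. The derivatives of $u_\eps$ of order $k$ are $O(\eps^{r-k})$. During $0\le s\le1$, a geodesic of speed $|v|$ spends time at most $C\eps(1+|v|^{-1})$ in the support of $u_\eps$. Indeed, each visit to a ball of radius $O(\eps)$ about $m$ has length $O(\eps)$, and successive visits are separated by at least the injectivity radius. By Lemma~\ref{lem:growth}, the differentiated $s$-integral is therefore at most $Ce^{C|v|}(1+|v|^{-1})$, and the terms with fewer than $r+1$ derivatives on $u_\eps$ tend to zero. Since $d\ge2$, dominated convergence applies in $v$.

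Fix a basepoint of $D$ and an initial vector $v\ne0$ whose geodesic is not at $m$ at time $1$. This excludes only a null set of $v$. The geodesic meets $m$ at finitely many times $s_0\in[0,1)$. Near each of them, substitute $s=s_0+\eps s'$. If $s_0>0$, the contribution tends to a contraction of the integral of $\nabla^{r+1}u$ over a full line through the origin, which is zero. The case $s_0=0$ occurs only for the basepoint $m$, and it produces $T(v)$. In that case the term containing $du_\eps(v)$ drops out, because $T(v)$ annihilates $v$. The remaining term gives \eqref{eq:ell}. Hence $\ell_a\in E$.

\smallskip\noindent\emph{Step 3: functionals carried by single geodesics.} Insert \eqref{eq:T} and $dv=|t|^{d-1}dt\,dp$ into \eqref{eq:ell}, and integrate by parts $r+1$ times in $p$. We obtain
\[
\ell_a(f)=\int a(p)L_p(f)\,dp.
\]
Here $L_p(f)$ is continuous in $p$. It is an integral over $t\in\R$ of derivatives of $f$ of order at most $r+2$ at $\gamma_p(t)$, with integrable coefficients. Letting $a$ tend to a point mass shows that $L_p\in E$ for every $p$.

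Fix $p\in\Omega$, with $\zeta$, $\xi$ and $w$ as in \eqref{eq:w}. Let $\chi$ be smooth with compact support in $0<|t|<t_0$, where $t_0$ is small. Let $\psi\in C_c^\infty(\R^{d-1})$ equal $(\zeta\cdot y)^{r+2}/(r+2)!$ near $y=0$. In the normal chart, define
\[
\phi_\eps\big(t(\tilde p,1)\big)=\eps^{r+2}\chi(t)\,\psi\big((\tilde p-p)/\eps\big).
\]
These functions are bounded in $C^{r+2}(\cM)$, and their supports shrink into $\gamma_p(\operatorname{supp}\chi)$. A geodesic crosses this set transversally at only countably many times. By dominated convergence, $L_{\tilde p}(\phi_\eps)\to0$ whenever $\gamma_{\tilde p}$ is not a reparameterization of $\gamma_p$.

Suppose that $\gamma_p$ is not closed. Then it runs along the segment only once. At $\tilde p=p$, the only nonzero derivatives of $\phi_\eps$ of order at most $r+2$ are those with $r+2$ differentiations in $\tilde p$. Using $\nabla_v(\zeta\cdot v'/v_d)=\xi/t$ and $|v|^2=t^2(1+|p|^2)$, we get
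\begin{equation}\label{eq:diag}
\lim_{\eps\to0}L_p(\phi_\eps)=(-1)^{r+1}(1+|p|^2)\,|\xi|^2\int\chi(t)w(t)\,dt.
\end{equation}
Since $\sigma$ is analytic, this is nonzero for a suitable $\chi$.

Call $p$ \emph{detectable} if $\lim L_p(\phi_\eps)\ne0$ for some $\chi$. We have shown that the functionals $L_p$, for detectable $p$ with distinct geodesics, are linearly independent. Each geodesic accounts for countably many $p$. So we have a contradiction if uncountably many $p$ are detectable, and in particular if uncountably many $p\in\Omega$ give non-closed geodesics.

\smallskip\noindent\emph{Step 4: closed geodesics.} It remains to treat the case where $\gamma_p$ is closed for all but countably many $p\in\Omega$. Let $\iota$ be the injectivity radius. For $k\geq1$, let $C_k$ be the relatively closed set of $p\in\Omega$ for which $\gamma_p$ has a period of length in $[k\iota,(k+1)\iota]$. This length is unique, since two periods differ by at least $2\iota$, and so it is continuous on $C_k$.

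By Baire's theorem, there is a least $k$ for which $C_k$ has an interior point. Removing $C_1,\ldots,C_{k-1}$ from its interior leaves a nonempty open set on which the least period is continuous. Its length is smooth there by the implicit function theorem, and hence locally constant by the Gauss lemma.

For $p$ in this open set, the entire family of nearby geodesics repeats after each period. Thus \eqref{eq:diag} holds with $w$ replaced by
\[
\overline w(t)=\sum_{j\in\Z}w(t+jt_p),
\]
where $t_p$ is the least period of $\gamma_p$. We check that $\overline w$ does not vanish identically on $0<|t|<t_0$.

If $d$ is even, the terms with $j\ne0$ have an analytic sum near $0$, while $w$ is $\operatorname{sgn}(t)$ times a nonzero analytic function. They cannot cancel on both sides of $0$. If $d$ is odd, $\overline w$ is analytic, and its Fourier coefficients are proportional to the values $\widehat w(2\pi j/t_p)$. The transform $\widehat w$ is a nonzero finite sum of polynomials times centered Gaussians. The widest Gaussian dominates, so these values are nonzero for large $j$. In both cases every $p$ in an open set is detectable, which is the desired contradiction.
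\end{proof}

We pass from this proposition to a generic statement by parametric transversality, as in~\cite{uhlenbeck}.

\begin{theorem}\label{thm:generic}
The separating metrics form a dense $G_\delta$ set, and a random conformal perturbation of any metric is almost surely separating. If $g$ is separating, then $\mu\mapsto\mu^g$ is injective on the set of all finite Gaussian mixtures.
\end{theorem}

\begin{proof}
Choose countably many charts, with possibly disconnected domains, such that every finite subset of $\cM$ lies in one of them. Fix one chart and integers $J,L$. Let $\cP$ be the manifold of tuples $(\theta_j,P_j)_{j\le J}$ in this chart, with distinct $\theta_j$ and with $P_j\in\cN_{\le L}$ not all zero. We identify a tuple with its functional $D$. Note that $\cP$ does not depend on the metric.

The pairs $(g,D)$ such that $D(f\circ\exp^g)=0$ for all $f$ form a closed set. Since $\cP$ is $\sigma$-compact, the projection of this set to the space of metrics is an $F_\sigma$ set. The non-separating metrics are the union of countably many such projections.

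Now fix $g_0$, and put $N=\dim\cP+1$. Given a point of $C^\infty(\cM)\times\cP$, Proposition~\ref{prop:rank} provides $\phi_1,\ldots,\phi_N\in C^\infty(\cM)$ and an integer $I$ such that
\[
\Psi(u,D)=\big(D(\phi_i\circ\exp^{e^{2u}g_0})\big)_{i\le N}
\]
has derivative of rank $N$ at that point with respect to the first $I$ eigenfunction coefficients of $u$. By Lemma~\ref{lem:growth}, this persists on an open neighborhood $O$.

Freeze the remaining coefficients. The zeros of $\Psi$ in the resulting slice of $O$ form a submanifold of $\R^I\times\cP$ of dimension $I-1$, whose projection to $\R^I$ is Lebesgue null. By Fubini's theorem, the projection of $O\cap\Psi^{-1}(0)$ to $C^\infty(\cM)$, which is an $F_\sigma$ set, has probability zero under \eqref{eq:random}. Countably many neighborhoods $O$ cover $C^\infty(\cM)\times\cP$. Hence $e^{2u}g_0$ is almost surely separating. Applying this to $u/k$ for all integers $k\ge1$ proves density.

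Finally, $\mu-\nu$ is a sum of functionals $D_{\theta_j,P_j}$ with constant $P_j$. Constants lie in $\cN$, so $\mu^g=\nu^g$ forces $\mu=\nu$.
\end{proof}

\subsection{Stability of the Wasserstein-type Distance}

We organize colliding components by the coarse-graining tree of Heinrich and Kahn~\cite{heinrich}. Their linear independence hypothesis is not available, and we must instead reduce modulo the universal relations at every scale. The next lemma shows that this reduction does not increase the order of cancellation.

\begin{lemma}\label{lem:exppoly}
Let $z_1,\ldots,z_b\in\cR$ be distinct and homogeneous of weight $2$, with zero allowed. Let $k_a\ge1$, and let $P_a\in\cR_{\le2(k_a-1)}$ be polynomials that are not all divisible by $\xi\cdot v$. Put $k=\sum_ak_a$. Then some homogeneous component of $\sum_aP_ae^{z_a}$ of weight at most $2(k-1)$ is not divisible by $\xi\cdot v$.
\end{lemma}

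\begin{proof}
The differences $z_a-z_{a'}$ have weight $2$, so they are not divisible by $\xi\cdot v$. By Lemma~\ref{lem:quadric}, choose $(\xi,v)$ with $\xi\cdot v=0$ at which the $z_a$ take distinct values and some $P_a$ is nonzero. Splitting into even and odd parts in $t$, write
\[
\sum_aP_a(t^2\xi,tv)\,e^{t^2z_a(\xi,v)}=\varphi_0(t^2)+t\,\varphi_1(t^2).
\]
The functions $\varphi_0$ and $\varphi_1$ are exponential polynomials, and they are not both zero. They solve monic linear differential equations with constant coefficients, of orders $k$ and $\sum_a(k_a-1)\le k-1$ respectively. A nonzero solution vanishes to order less than the order of its equation. Hence some Taylor coefficient in $t$ of order at most $2(k-1)$ is nonzero. That coefficient is the value at $(\xi,v)$ of the component of the same weight.
\end{proof}

\paragraph{The Cluster Tree} Fix a metric $g$, an integer $K\geq1$ and a compact set $\Theta_0\subset\Theta$, and put $q=2K-1$. Consider a sequence of pairs $\mu\ne\nu$ in $\GM_K(\Theta_0)$. We suppress the sequence index and pass to subsequences freely. Write
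\[
\rho=\mu^*-\nu^*=\sum_{i=1}^ka_i\delta_{\theta_i},\qquad k\le2K,
\]
with distinct atoms and nonzero weights. We may assume that $k$ and the signs of the $a_i$ are fixed, that the $\theta_i$ converge, and that all ratios of distances between atoms converge in $[0,\infty]$.

The root of the tree is $\{1,\ldots,k\}$, and it has scale $1$. Its children group together the atoms with a common limit. Any other node $S$ with $|S|\ge2$ has as its scale the diameter $\eps_S\to0$ of its atoms. Its children group together the atoms at mutual distance $o(\eps_S)$. The leaves are singletons. For a non-root node $S$, let $\delta_S$ be the scale of its parent, and choose one of its atoms $\theta_S$.

Couple $\mu^*$ and $\nu^*$ by matching as much mass as possible within each node, starting from the leaves. The mass leaving $S$ is $|\rho(S)|$. Mass matched within a node travels at most a constant times its scale. Therefore
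\begin{equation}\label{eq:tree}
MW_q(\mu,\nu)^q\le C\sum_S\delta_S^q\,|\rho(S)|,
\end{equation}
where the sum is over the non-root nodes.

For each child of the root and all its descendants, use normal coordinates at the limiting basepoint. We abbreviate
\[
\langle\theta,P\rangle(f)=D_{\theta,P}(f\circ\exp),\qquad(\Delta_\eps P)(\xi,v)=P(\eps\xi,\eps^{1/2}v),\qquad \Lambda_S(f)=\sum_{i\in S}a_i\int f\circ\exp\,dN(\theta_i).
\]

\begin{lemma}\label{lem:profile}
Along a subsequence, every non-root node $S$ has numbers $N_S>0$ and polynomials $P_S\in\cN_{\le2q}$ with the following properties.
\begin{enumerate}
\item The $P_S$ converge to a nonzero polynomial $P_S^\infty$ of weight at most $2(|S|-1)$.
\item For each $f\in C^\infty(\cM)$, we have $\Lambda_S(f)=N_S\big(\langle\theta_S,\Delta_{\delta_S}P_S\rangle(f)+o(\delta_S^q)\big)$.
\item There is a constant $c>0$ such that $N_S\delta_S^q\ge c\,N_{S'}\delta_{S'}^q$ for every child $S'$ of $S$.
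\end{enumerate}
\end{lemma}

\begin{proof}
For a leaf $\{i\}$, take $P_S=\operatorname{sgn}a_i$, and let $N_S$ be $|a_i|$ times the Gaussian normalizing constant.

Now suppose that the statement holds for the children $S_a$ of $S$. Put $\eps=\eps_S=\delta_{S_a}$ and $N=\max_aN_{S_a}$. We may assume that $N_{S_a}/N\to c_a$, so that some $c_a$ equals $1$. We may also assume that the coordinate differences $(\theta_{S_a}-\theta_S)/\eps$ converge. Their limits are distinct, and they define distinct polynomials $z_a$ by \eqref{eq:z}. Taylor expansion about $\theta_S$ to order $q$ gives
\begin{equation}\label{eq:merge}
\Lambda_S(f)=N\big(\langle\theta_S,\Delta_\eps R\rangle(f)+o(\eps^q)\big),\qquad R\to R^\infty=\Big[\sum_ac_aP_{S_a}^\infty e^{z_a}\Big]_{\le2q}.
\end{equation}
Here $R\in\cR_{\le2q}$ does not depend on $f$, and the discarded terms of higher weight are $O(\eps^{q+1/2})$.

Let $\widehat Y=\eps^{3/2}\Delta_\eps^{-1}Y_{\theta_S}\Delta_\eps$. The Christoffel symbols vanish at the limiting basepoint. So, by \eqref{eq:Y}, $\widehat Y$ converges on $\cR_{\le2q-3}$ to multiplication by $\xi\cdot v$. By Lemma~\ref{lem:normal}, we can write
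\[
R=R_0+\widehat YR_1,\qquad R_0\in\cN_{\le2q},
\]
and $R_0$ converges to the remainder of $R^\infty$ modulo $\xi\cdot v$. Since $Y$ annihilates $f\circ\exp$, we may replace $R$ by $R_0$ in \eqref{eq:merge}. By Lemma~\ref{lem:exppoly}, the limit of $R_0$ has a nonzero component of some weight $w\le2(|S|-1)\le2q$.

Finally, we pass to the scale of the parent. Let $\tau=\eps/\delta_S\to0$, fix a norm on $\cR_{\le2q}$, and set
\[
\lambda=\|\Delta_\tau R_0\|,\qquad P_S=\lambda^{-1}\Delta_\tau R_0,\qquad N_S=N\lambda.
\]
Then $\lambda\ge c\tau^{w/2}\ge c\tau^q$. The components of $P_S$ of weight greater than $w$ tend to zero, and $\|P_S\|=1$. This gives property 1 along a subsequence. Moreover $N_S\delta_S^q\ge cN\eps^q$, which gives property 3 and turns \eqref{eq:merge} into property 2.
\end{proof}

\begin{theorem}\label{thm:stability}
Let $g$ be separating, let $K\ge1$, and let $\Theta_0\subset\Theta$ be compact. There are $J$ and $C$ such that, for all $\mu,\nu\in\GM_K(\Theta_0)$,
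\begin{equation}\label{eq:stability}
MW_2(\mu,\nu)\le MW_{2K-1}(\mu,\nu)\le C\max_{j\le J}\Big|\int_\cM f_j\,d(\mu^g-\nu^g)\Big|^{1/(2K-1)}.
\end{equation}
In particular, the moment discrepancy may be replaced by the $1$-Wasserstein distance or the total variation distance between $\mu^g$ and $\nu^g$.
\end{theorem}

\begin{proof}
The first inequality is Jensen's inequality if $K\ge2$, and it is an equality if $K=1$. If the second fails for all $J$ and $C$, there is a sequence of pairs $\mu\neq\nu$ such that
\begin{equation}\label{eq:contra}
\int f_j\,d(\mu^g-\nu^g)=o\big(MW_q(\mu,\nu)^q\big)\qquad\text{for every }j.
\end{equation}
Apply Lemma~\ref{lem:profile}, and let $N_*$ be the largest $N_S$ among the children of the root. Property 2 with $f=1$ gives $|\rho(S)|\le CN_S$ for all non-root nodes. Then \eqref{eq:tree} and property 3 give $MW_q(\mu,\nu)^q\le CN_*$.

The children $S$ of the root have $\delta_S=1$. Along a subsequence, it follows that
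\[
\frac1{N_*}\int f\,d(\mu^g-\nu^g)\to\sum_Sc_S\langle\theta_S^\infty,P_S^\infty\rangle(f).
\]
The limits $\theta_S^\infty$ are distinct, the $P_S^\infty\in\cN$ are nonzero, and some $c_S$ equals $1$. Because $g$ is separating, the right side is a nonzero distribution on $\cM$. It is therefore nonzero on some $f_j$, which contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Estimating Mixtures and Their Distances}

\begin{theorem}\label{thm:minimax}
Let $g$ be separating, let $K\ge1$, and let $\Theta_0\subset\Theta$ be compact with nonempty interior. There are $c,C>0$ such that, for estimators based on $n$ independent samples from $\mu^g$,
\[
c\,n^{-1/(4K-2)}\le\inf_{\hat\mu}\ \sup_{\mu\in\GM_K(\Theta_0)}\mathbb E\,MW_2(\hat\mu,\mu)\le C\,n^{-1/(4K-2)}.
\]
The same rate is minimax for estimating $MW_2(\mu,\nu)$, for $\mu,\nu\in\GM_K(\Theta_0)$, from $n$ samples of each population. The exponent in \eqref{eq:stability} cannot be increased, even with total variation distance on the right.
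\end{theorem}

\begin{proof}
Take $J$ from Theorem~\ref{thm:stability}, and associate to each $\mu$ its moment vector $(\int f_j\,d\mu^g)_{j\le J}$. Choose a finite subset of $\GM_K(\Theta_0)$ whose moment vectors are $n^{-1/2}$-dense among all such vectors. Let $\hat\mu$ be a member whose vector is closest to the empirical one. The moment vectors of $\hat\mu$ and $\mu$ then differ by $O(n^{-1/2})$ in expectation. The upper bound follows from \eqref{eq:stability} and Jensen's inequality. By the triangle inequality, $MW_2(\hat\mu,\hat\nu)$ estimates $MW_2(\mu,\nu)$ at the same rate.

For the lower bounds we use the standard moment-matching construction; compare~\cite{heinrich,wu}. Let $(m,\Sigma)$ be interior to $\Theta_0$, put $q=2K-1$, and for $i\in\{0,1\}$ define
\[
\mu_i=2^{1-q}\sum_{\substack{0\le j\le q\\ j\equiv i\ (\mathrm{mod}\ 2)}}\binom qjN\big(m,(1+j\eps)\Sigma\big).
\]
Each mixture has $K$ components, and $MW_2(\mu_0,\mu_1)\ge c\eps$ for small $\eps$. Both densities on $T_m\cM$ are at least $ce^{-Q(v)/2}$. Their difference is a finite difference of order $q$, so it is at most
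\[
C\eps^q(1+|v|)^{2q}e^{-Q(v)/(2+2q\eps)}
\]
in absolute value. Hence $\chi^2(\mu_0,\mu_1)\le C\eps^{2q}$, and wrapping cannot increase this divergence. The total variation distance between the wrapped laws is thus $O(\eps^q)$, which proves that the exponent is sharp.

If $\eps$ is a small multiple of $n^{-1/(2q)}$, the laws of the two $n$-samples are at total variation distance at most $1/2$. Le Cam's two-point argument gives the lower bound for $\mu$. For the distance, apply the same argument to the pairs $(\mu_0,\mu_0)$ and $(\mu_1,\mu_0)$.
\end{proof}

\section{Exceptional Metrics}\label{sec:exceptional}

In this section we show that neither the rate nor identifiability itself extends to all metrics.

\subsection{Flat Tori}

The following Gaussian quadrature construction is familiar in Euclidean space~\cite{ho,wu}. Let $K\ge2$, and let $t_k$ and $w_k$ be the nodes and weights of the $K$-point quadrature rule for the standard normal law. On a flat torus, put
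\[
\mu=\sum_kw_kN(\eps t_ke_1,I),\qquad\nu=N(0,I+\eps^2e_1e_1^T).
\]
Then $MW_2(\mu,\nu)\ge c\eps$. Let $b_j$ be the error of the rule on $t^j$, which vanishes for $j<2K$. Expansion in Hermite polynomials bounds the $\chi^2$ divergence of the corresponding laws on $\R^d$ by $C\sum_j\eps^{2j}b_j^2/j!=O(\eps^{4K})$. The same bound holds after projection to the torus. The minimax risk over a compact neighborhood of $(0,I)$ is therefore at least $cn^{-1/(4K)}$.

Thus flat metrics are not separating. By Theorems~\ref{thm:generic} and~\ref{thm:minimax}, an arbitrarily small random perturbation of a flat metric strictly improves the minimax exponent.

\subsection{Indistinguishable Populations of Rotations}

Identify $SO(3)$ with $\s^3/\{\pm1\}$, and give it the round metric $g_0$ of curvature $1$. Use coordinates $(x_1,x_2,y_1,y_2)$ on $\R^4$, and let $m_1,m_2$ be the images of $e_1,e_2$. Given a metric and $r\in\R$, let $\sigma_r^i$ be the law of $\exp_{m_i}(r\omega)$, where $\omega$ is a uniformly distributed unit vector.

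For $g_0$, the measure $\int_0^\pi\sin^2r\,\sigma_r^i\,dr$ is a multiple of the volume, so it does not depend on $i$. We show that this identity survives a change of the radial profile, provided the metric is changed with it. The hyperbolic equation in the proof is the one behind product formulas for Sturm--Liouville eigenfunctions; see~\cite{connett}.

\begin{proposition}\label{prop:profile}
Let $h$ be an even, $\pi$-periodic entire function that is real on $\R$ and has $h(0)=0$. If $\delta=\sup_{|z|\le20}|h(z)-\sin^2z|$ is small enough, there is a real-analytic metric $g$ on $SO(3)$ for which $d_g(m_1,m_2)=\pi/2$, the measures $\sigma_r^i$ are $\pi$-periodic in $r$, and
\[
\int_0^\pi h(r)\,\sigma_r^1\,dr=\int_0^\pi h(r)\,\sigma_r^2\,dr.
\]
Moreover, $g\to g_0$ in $C^\infty$ as $\delta\to0$.
\end{proposition}

\begin{proof}
The quotient $h/\sin^2$ is entire. By the maximum principle, it is close to $1$ on $|z|\le20$. Put
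\[
A(z)=\sin z\,\sqrt{h(z)/\sin^2z},\qquad V=A''/A.
\]
On $\R$, the function $A$ is odd, has only simple zeros, and satisfies $A(r+\pi)=-A(r)$. Hence $V$ is analytic, even and $\pi$-periodic. As $\delta\to0$, $V$ tends to $-1$ uniformly on $|z|\le19$.

\smallskip\noindent\emph{Step 1: a Goursat problem.} Write $r_1=\alpha+\beta$ and $r_2=\alpha-\beta$, and let $\partial_i=\partial/\partial r_i$. Let $k$ be the unique solution on $\R^2$ of
\begin{equation}\label{eq:goursat}
\partial_\alpha\partial_\beta k=(\partial_1^2-\partial_2^2)k=\big(V(r_1)-V(r_2)\big)k,\qquad k=1\ \text{ on }\{\alpha=\tfrac\pi4\}\cup\{\beta=\tfrac\pi4\}.
\end{equation}
Picard iteration gives existence and uniqueness. It also shows that $k$ is holomorphic on $|\alpha|,|\beta|<9$ and tends to $1$ uniformly there as $\delta\to0$.

The equation is invariant under $\beta\mapsto-\beta$. The reflected solution agrees with $k$ on the two characteristics $\alpha=\pi/4$ and $\beta=0$, so it equals $k$. The same argument applies to $\beta\mapsto\pi-\beta$, to $\alpha\mapsto-\alpha$ and to $\alpha\mapsto\pi-\alpha$. The problem \eqref{eq:goursat} is also symmetric in $\alpha$ and $\beta$. It follows that $k$ is even and $2\pi$-periodic in each $r_i$, and invariant under $(r_1,r_2)\mapsto(\pi-r_1,\pi-r_2)$. It also follows that $k=1$ on all four sides of the square
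\[
\mathcal Q=\{\tfrac\pi4\le\alpha\le\tfrac{3\pi}4,\ |\beta|\le\tfrac\pi4\}.
\]

Write $A_i=A(r_i)$, put $\varrho=A_1A_2k$, and define $\tau$ by
\begin{equation}\label{eq:tau}
\partial_1\tau=A_1(A_2'k-A_2\partial_2k),\qquad\partial_2\tau=A_2(A_1'k-A_1\partial_1k),
\end{equation}
with $\tau=0$ at $(r_1,r_2)=(0,\pi/2)$. The compatibility condition for \eqref{eq:tau} follows from \eqref{eq:goursat}. By the parities of the right sides, $\tau$ is also even and $2\pi$-periodic in each $r_i$, and invariant under $(r_1,r_2)\mapsto(\pi-r_1,\pi-r_2)$. Direct calculation gives
\[
\partial_\alpha(\tau-\varrho)=-2A_1A_2\,\partial_\alpha k,\qquad\partial_\beta(\tau+\varrho)=2A_1A_2\,\partial_\beta k.
\]
Now $k$ is constant on $\partial\mathcal Q$, and $\varrho$ vanishes at the four corners. Therefore
\begin{equation}\label{eq:boundary}
\tau=\varrho\ \text{ on the sides }\beta=\pm\tfrac\pi4,\qquad\tau=-\varrho\ \text{ on the sides }\alpha=\tfrac\pi4,\tfrac{3\pi}4.
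\end{equation}
Since $h=A^2$, the equations \eqref{eq:tau} can be rewritten as
\begin{equation}\label{eq:div}
\partial_1\frac{\varrho}{h(r_1)}+\partial_2\frac{\tau}{h(r_1)}=0,\qquad\partial_1\frac{\tau}{h(r_2)}+\partial_2\frac{\varrho}{h(r_2)}=0.
\end{equation}

\smallskip\noindent\emph{Step 2: the metric.} The substitution $x_i=\cos r_i$ maps $\mathcal Q$ onto the closed unit disc. By their symmetries, $\tau$ and $p=\varrho/(\sin r_1\sin r_2)$ are holomorphic functions of $(x_1,x_2)$ on a fixed complex neighborhood of $[-1,1]^2$. As $\delta\to0$, they converge uniformly there to $-x_1x_2$ and $1$.

On the first pair of sides in \eqref{eq:boundary} we have $\sin r_1\sin r_2=-x_1x_2$, and on the second pair we have $\sin r_1\sin r_2=x_1x_2$. Hence $\tau/p=-x_1x_2$ on the unit circle. The function
\[
b(x_1,x_2)=\frac{\tau/p+x_1x_2}{1-x_1^2-x_2^2}
\]
is therefore analytic near the closed disc. It is invariant under $x\mapsto-x$, and it tends to $0$ in $C^\infty$.

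Let $L_{ia}=x_i\partial_{y_a}-y_a\partial_{x_i}$ be the rotation fields on $\s^3$. Define $g$ through its inverse,
\[
g^{-1}=g_0^{-1}+b\sum_{a=1}^2\big(L_{1a}\otimes L_{2a}+L_{2a}\otimes L_{1a}\big).
\]
For small $\delta$ this is a real-analytic metric. It is invariant under the antipodal map, so it descends to $SO(3)$. Since $L_{ia}x_j=-\delta_{ij}y_a$, we have
\[
|dx_i|_g^2=1-x_i^2,\qquad\langle dx_1,dx_2\rangle_g=-x_1x_2+b\,|y|^2=\tau/p.
\]
Thus the functions $r_i=\arccos x_i$ on $\s^3$ satisfy $|dr_i|_g=1$ and $\langle dr_1,dr_2\rangle_g=\tau/\varrho$. In particular, $r_i$ is the $g$-distance from $e_i$. Its gradient lines are the unit speed geodesics from $e_i$, and all of them reach $-e_i$ at time $\pi$. Since $r_1(\pm e_2)=\pi/2$, we also get $d_g(m_1,m_2)=\pi/2$.

\smallskip\noindent\emph{Step 3: a measure that is radial about both points.} Let $\lambda=p\,\mathrm{vol}_{g_0}$ on $\s^3$. If $\varphi$ is the polar angle of $(y_1,y_2)$, then
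\[
\lambda=p\,dx_1dx_2\,d\varphi=\varrho\,dr_1dr_2\,d\varphi.
\]
The $g$-gradient of $r_1$ is invariant under rotation in $\varphi$, and it projects to $\partial_1+(\tau/\varrho)\partial_2$. By \eqref{eq:div}, it is divergence free for the measure $\lambda/h(r_1)$. This holds where $y\ne0$, and hence on all of $\s^3\setminus\{\pm e_1\}$ by continuity. The same is true for $r_2$.

In geodesic polar coordinates about $e_i$ we therefore have $\lambda=h(r)\,dr\,\vartheta(d\omega)$, with $\vartheta$ independent of $r$. Because $\lambda$ has a smooth positive density at $e_i$, letting $r\to0$ shows that $\vartheta$ is a multiple of the uniform measure. The same reasoning applies about $-e_i$. So geodesics that leave $e_i$ in a uniformly distributed direction arrive at $-e_i$ in a uniformly distributed direction. On $SO(3)$ this gives $\sigma_{r+\pi}^i=\sigma_r^i$.

Finally, both measures $\int_0^\pi h(r)\sigma_r^i\,dr$ are multiples of the image of $\lambda$. They have the same total mass, so they are equal.
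\end{proof}

\begin{theorem}\label{thm:counter}
Every $C^\infty$ neighborhood of the round metric on $SO(3)$ contains a real-analytic metric $g$ with the following property. For some $s,c>0$, the distinct mixtures
\[
\mu=\frac{N(m_1,sI)+c\,N(m_2,2sI)}{1+c},\qquad\nu=\frac{N(m_2,sI)+c\,N(m_1,2sI)}{1+c}
\]
satisfy $\mu^g=\nu^g$. Their distance in the sense of~\cite{wilson} equals $\pi/2$ for every isometric trivialization.

Furthermore, for any $s_0>0$, every such neighborhood contains a real-analytic metric for which two distinct finite mixtures of isotropic Gaussians, all with variance less than $s_0$, have the same wrapped law.
\end{theorem}

\begin{proof}
A vector with law $N(0,sI)$ in $\R^3$ can be written as $r\omega$. Here $\omega$ is uniform on the sphere, and $r\in\R$ is independent of $\omega$ with density $(2\pi)^{-1/2}s^{-3/2}r^2e^{-r^2/2s}$. For any metric from Proposition~\ref{prop:profile}, it follows that
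\[
N(m_i,sI)^g=\int_0^\pi H_s(r)\,\sigma_r^i\,dr,
\]
where $H_s>0$ is the $\pi$-periodization of this density. Poisson summation gives
\[
H_s(r)=\frac1\pi\Big(1+2\sum_{j\ge1}(1-4sj^2)e^{-2sj^2}\cos2jr\Big)=H_s(0)+\frac4\pi\sum_{j\ge1}(4sj^2-1)e^{-2sj^2}\sin^2jr.
\]
This function does not depend on the metric. So if a finite combination $h=\sum_ja_jH_{s_j}$ meets the hypotheses of Proposition~\ref{prop:profile}, the resulting metric satisfies
\begin{equation}\label{eq:relation}
\sum_ja_j\,N(m_1,s_jI)^g=\sum_ja_j\,N(m_2,s_jI)^g.
\end{equation}

Take $c=H_s(0)/H_{2s}(0)$ and
\[
h_s=\frac{\pi e^{2s}}{4(4s-1)}\,(H_s-cH_{2s}).
\]
Then $h_s(0)=0$. As $s\to\infty$, we have $c\to1$ and $h_s\to\sin^2$ uniformly on compact subsets of $\mathbb C$. For large $s$ the proposition applies, and \eqref{eq:relation} rearranges to $\mu^g=\nu^g$.

In the ground distance of~\cite{wilson}, a component of $\mu$ and a component of $\nu$ are at distance $\pi/2$ if their variances agree. Otherwise they are at distance $(\sqrt2-1)\sqrt{3s}$, which exceeds $\pi/2$ for large $s$. Matching components by variance is therefore optimal, and it gives the value $\pi/2$.

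For the last statement, consider the real Banach space of continuous functions on $|z|\le20$ that are holomorphic inside the disc and real on the real axis. The map $s\mapsto H_s$ from $(0,\infty)$ into this space is analytic. A continuous linear functional that vanishes on $H_s$ for all $s<s_0$ thus vanishes on every $H_s$, and hence on $\sin^2=\lim h_s$. By the Hahn--Banach theorem, $\sin^2$ is a limit of finite combinations of the $H_s$ with $s<s_0$. Subtracting a small multiple of $H_{s_0/2}$ makes such a combination vanish at $0$. Now apply \eqref{eq:relation}, move the terms with negative coefficients to the opposite side, and normalize.
\end{proof}

\begin{remark}
Taking the product with any closed Riemannian manifold, and with a fixed Gaussian on that factor, gives non-identifiable examples in every dimension $d\ge3$.
\end{remark}

\section{Conclusion \& Discussion}\label{sec:conclusion}

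The Wasserstein-type distance between Gaussian mixtures on a tangent bundle is not always a function of the observed populations. It can assign the value $\pi/2$ to two descriptions of a single population of rotations. For generic metrics and for almost all metrics on any closed manifold of dimension at least two, however, it is a well-defined metric on populations. It can then be estimated from finitely many empirical moments at the optimal rate $n^{-1/(4K-2)}$.

These results have limits. Theorem~\ref{thm:generic} does not decide whether a prescribed metric, such as that of a round sphere, is separating. Theorem~\ref{thm:counter} shows that closeness to a symmetric metric cannot decide it either. The constants in Theorem~\ref{thm:stability} come from a compactness argument and are not explicit, and we make no claim about the computational cost of the estimator. We also do not know whether identifiability can fail on a closed surface, or for a single wrapped Gaussian.

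\end{document}
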